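# A Nonlinear Kalman–Ho–Narendra Theorem for Periodic Event-triggered Control of a Class of Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic event-triggered control (PETC) designs for nonlinear plants usually certify only short sampling periods. This paper asks at which periods some digital controller can succeed. The plant has linear input and output maps, and its drift is globally Lipschitz and differentiable at the origin. The drift consists of a slope-restricted part, such as an incrementally quadratic one, and sublinear terms that either have a scalar argument or flatten at infinity. The Lipschitz constants of these terms are arbitrary. The period is assumed to be regular: the time-varying linear systems generated by the slopes of the first part must remain controllable and observable under sampling. If that part is linear and minimal, this excludes only a discrete set of periods.

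At a regular period, global exponential input-to-state stabilization by output feedback is possible if and only if the sampled linearization is stabilizable and detectable and the plant has no hidden oscillation. It is then also possible with event triggers in both channels. For a generic $C^1$ plant whose first part is linear and minimal and whose linearization is stabilizable and detectable, all but countably many periods work. For the frictionless single-link robot arm, the periods that work are exactly $0<h<\pi$.

## 1 Introduction

In periodic event-triggered control, sensors and controllers test a condition every $h$ units of time and transmit only when it holds [2]. The first design question is which values of $h$ can be used. For linear plants, Kalman, Ho and Narendra [3] showed that sampling preserves controllability and observability outside a discrete set of periods. A minimal linear plant therefore has no largest usable period.

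Nonlinear designs mostly emulate a continuous-time controller and bound the period from above [4, 5, 6]. Xu, Tahir and Açıkmeşe [1] follow this route for incrementally quadratic systems [7]. They obtain linear matrix inequalities (LMIs) for input-to-state stability (ISS) under output feedback, with triggers in both channels. Such bounds leave open whether the limit on $h$ comes from the plant, the controller or the analysis.

Other approaches answer parts of this question. Karafyllis and Kravaris [8] give sufficient conditions for global stabilization by sampled state feedback. Karafyllis and Krstic [9] allow arbitrarily sparse state measurements when the input can vary continuously; for held inputs they assume that a sampled-data stabilizer exists. Shim and Teel [10] derive semiglobal practical stabilization by sampled output feedback from controllability and observability in continuous time. None of these results characterizes global output feedback stabilizability at a prescribed period.

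This paper gives such a characterization for the class of globally Lipschitz plants defined in Section 2. The contributions are as follows.

(i) At every regular period, however long, there are exactly two obstructions to global exponential ISS (Theorem 1). One lies in the linearization. The other is a bounded free motion that is invisible at the sampling instants. If both are absent, a PETC design exists. No continuous-time controller, observer or Lyapunov function is assumed.

(ii) For generic asymptotically linear $C^1$ plants of this class, all but countably many periods work, provided the linear part is minimal and the linearization is stabilizable and detectable (Theorem 2). Such plants have no maximum allowable sampling period, whatever their Lipschitz constant.

(iii) An LMI and an energy test exclude the second obstruction (Theorem 3). For the robot arm of [1], where periods below $0.0639$ were certified, the exact set of periods is $(0,\pi)$. With any positive viscous friction it is $(0,\infty)$.

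The main difficulty is that at long periods the plant may have no convergent observer. The key step, Lemma 4, shows that one large held input averages out the effect of the sublinear terms on differences of trajectories. This input determines every initial state up to a prescribed relative error, in a time independent of that error.

Several ingredients have precedents. Averaging a nonlinearity with an injected signal is the idea of dither [11], although here the signal cannot vary between samples. Alternating observation and control phases appear in [10, 12, 13], and switching between local and global output feedback appears in [14]. The steering argument follows Lukes [15]. The genericity proof is in the spirit of Aeyels [16] and Takens [17], and the term *hidden oscillation* is used as in Jury [18].

*Notation.* The 2-norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is its supremum over a signal or a finite sequence. The sampling times are $t_k=kh$. An input is *held* if it is constant on each $[t_k,t_{k+1})$. The *sampled version* of $(A,B,C)$ is $(e^{Ah},\int_0^he^{As}B\,ds,C)$. *Minimal* means controllable and observable. Weak convergence in $L^2$ is written $\rightharpoonup$. The letter $c$ denotes constants that may change from line to line and never depend on initial states, disturbances or trigger thresholds.

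## 2 Problem Statement

Consider the plant

$$\dot x=F(x)+Bu+E_ww,\qquad y_k=Cx(t_k)+v_k,\tag{1}$$

with state $x\in\mathbb R^n$, locally bounded measurable disturbance $w$ and measurement noise $v_k$.

**Assumption 1.** $F$ is differentiable at the origin, with Jacobian $A_0$, and $F=f+\psi$, where:

- **(A1)** $f$ is globally Lipschitz, $f(0)=0$, and $Df(x)\in\mathcal S$ a.e. for a compact convex set of matrices $\mathcal S$.
- **(A2)** $\psi(x)=\sum_i\psi_i(C_ix)$ is a finite sum with nonzero matrices $C_i$. Each $\psi_i:\mathbb R^{m_i}\to\mathbb R^n$ is globally Lipschitz, vanishes at zero, and satisfies $\|\psi_i(q)\|=o(\|q\|)$ as $\|q\|\to\infty$. Moreover, either $m_i=1$, or $\psi_i$ is $C^1$ and $D\psi_i(q)\to0$ as $\|q\|\to\infty$.

Recall that a symmetric matrix $M$ is an incremental multiplier for $p$ if $\binom{\delta q}{\delta p}^{\!\top} M\binom{\delta q}{\delta p}\ge0$ for all increments $\delta q=q-q'$, $\delta p=p(q)-p(q')$ [7]. If $p(0)=0$ and the lower right block of $M$ is negative definite, then $f(x)=Ax+Ep(C_qx)$ satisfies (A1) with

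$$\mathcal S=\Big\{A+EKC_q:\ \tbinom IK^{\!\top} M\tbinom IK\succeq0\Big\}.$$

Condition (A2) allows any number of sines, saturations and sigmoids with arbitrary gains. It imposes no matching or triangular structure.

A *digital controller* is any sequence of maps $\bar u_k=\kappa_k(y_0^c,\dots,y_k^c)$, where $y_k^c$ is the measurement available to it. The plant receives $u(t)=u_k$ on $[t_k,t_{k+1})$. Both channels transmit at $k=0$. Afterwards, for a threshold $\sigma\ge0$,

$$y_k^c=\begin{cases}y_k,&\|y^c_{k-1}-y_k\|\ge\sigma\|y_k\|,\\ y^c_{k-1},&\text{otherwise},\end{cases}\qquad
u_k=\begin{cases}\bar u_k,&\|u_{k-1}-\bar u_k\|\ge\sigma\|\bar u_k\|,\\ u_{k-1},&\text{otherwise}.\end{cases}\tag{2}$$

The choice $\sigma=0$ is ordinary periodic sampling.

**Definition 1.** The closed loop is *exponentially ISS* if there are $c,\lambda>0$ such that, for all $x(0)$, $w$, $v$ and $t\ge0$,

$$\|x(t)\|\le ce^{-\lambda t}\|x(0)\|+c\sup_{s\le t}\|w(s)\|+c\max_{t_k\le t}\|v_k\|.\tag{3}$$

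The period $h$ is *admissible* if some digital controller achieves (3) with $\sigma=0$.

Any PETC scheme with a fixed initialization is a causal map from $(y_k)$ to $(u_k)$. Hence no choice of triggering functions achieves (3) at an inadmissible period.

**Definition 2.** The period $h$ is *regular* if there is $N\ge1$ such that, for every measurable $S:[0,Nh]\to\mathcal S$, the system $\dot z=S(t)z+Bu$ has two properties:

- Every state can be reached from the origin at time $Nh$ with a held input.
- If $u=0$ and $Cz(t_k)=0$ for $0\le k\le N$, then $z\equiv0$.

Regularity does not involve $\psi$. Suppose $f(x)=Ax$ with $(A,B,C)$ minimal, and take $\mathcal S=\{A\}$. The theorem of [3] states that the sampled version is minimal unless two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/h$. Thus every period outside a discrete set is regular, with $N=n$.

**Definition 3.** A *hidden oscillation* at period $h$ is a bounded nonzero solution $x:\mathbb R\to\mathbb R^n$ of $\dot x=F(x)$ with $Cx(kh)=0$ for all $k\in\mathbb Z$. It may be constant, periodic or aperiodic.

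The problems are: *1) decide which regular periods are admissible; 2) construct a PETC design at each admissible regular period; 3) determine how large the set of admissible periods typically is.*

## 3 Input-to-state Stabilization at a Prescribed Period

Throughout this section Assumption 1 holds, $h$ is regular, $T=Nh$, and $L$ is a Lipschitz constant of $F$. In the lemmas, $w=0$ and $v=0$.

Let $\mathcal M$ be the set of measurable maps from a fixed compact interval into $\mathcal S$. It is bounded, closed and convex in $L^2$, and therefore compact and metrizable in the weak topology.

**Lemma 1.** *(i) Suppose $\dot e_j=S_je_j+d_j$, where $S_j\rightharpoonup S$ in $\mathcal M$, the $d_j$ are uniformly bounded with $d_j\rightharpoonup d$, and the initial values converge. Then $e_j$ converges uniformly to a solution of $\dot e=Se+d$.*

*(ii) For continuous curves $x,x'$ there is $S\in\mathcal M$ with $f(x)-f(x')=S(x-x')$ a.e.*

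*Proof.* By Gronwall's inequality the $e_j$ are bounded and equi-Lipschitz. Every uniform limit point satisfies the limiting integral equation, whose solution is unique. This gives (i).

Mollifications $f_\epsilon$ converge uniformly to $f$ and satisfy $Df_\epsilon\in\mathcal S$. Any weak limit point of $\int_0^1Df_\epsilon(x'+s(x-x'))\,ds$ as $\epsilon\to0$ satisfies (ii). ∎

### 3.1 Steering and Probing

**Lemma 2.** *For all $a,b\in\mathbb R^n$ there is a held input with $\|u\|_\infty\le c(1+\|a\|+\|b\|)$ that steers (1) from $a$ to $b$ in time $T$.*

*Proof.* For $S\in\mathcal M$ and a continuous $d$, consider the held input of least Euclidean norm that steers $\dot z=Sz+Bu+d$ from $a$ to $b$. The matrix taking the input values to the endpoint has full row rank, by regularity. It is continuous on the compact set $\mathcal M$, by Lemma 1(i). Its pseudoinverse is therefore continuous and bounded. Hence this input and its trajectory depend continuously on $(S,d)$, and

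$$\|u\|_\infty+\|z\|_\infty\le c_s(\|a\|+\|b\|+\|d\|_\infty),$$

where $c_s$ depends only on $\mathcal S,B,h,N$. Since $\psi$ is sublinear, there is $b_0$ with $\|\psi(x)\|\le b_0+\|x\|/(2c_s)$ for all $x$.

Take a mollification with $\|f_\epsilon(0)\|\le1$. To $x\in C([0,T];\mathbb R^n)$ assign the trajectory $z$ obtained from

$$S(t)=\int_0^1Df_\epsilon(sx(t))\,ds,\qquad d(t)=f_\epsilon(0)+\psi(x(t)).$$

This map is continuous. It sends the ball of radius $2c_s(\|a\|+\|b\|+b_0+1)$ into an equi-Lipschitz subset of that ball. Schauder's theorem gives a fixed point, which solves $\dot x=f_\epsilon(x)+\psi(x)+Bu$ and joins $a$ to $b$. The input satisfies the required bound uniformly in $\epsilon$. A limit point of these inputs as $\epsilon\to0$ proves the lemma. ∎

By the Arzelà–Ascoli theorem there is a sequence $R_j\to\infty$ such that $f(R_j\,\cdot)/R_j$ converges locally uniformly to a map $g$. Fix this sequence. The Jacobians converge weakly on bounded sets, so $g$ satisfies (A1) with the same $\mathcal S$. Since $\psi$ is sublinear,

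$$F(R_j\,\cdot)/R_j\to g\quad\text{locally uniformly}.\tag{4}$$

The next lemma gives a trajectory of $g$ along which the argument of every $\psi_i$ keeps moving.

**Lemma 3.** *There is a held input $u^\circ$ on $[0,2T]$ such that the solution of $\dot z=g(z)+Bu^\circ$, $z(0)=0$, satisfies $C_i\dot z(t)\ne0$ and $C_iz(t)\ne0$ for every $i$ and a.e. $t\in[T,2T]$.*

*Proof.* Let $\gamma^\top$ be a nonzero row of $C_i$, and let

$$Z=\{(x,a):\gamma^\top(g(x)+Ba)=0\}.$$

The gradient of a Lipschitz function vanishes a.e. on its zero set. If $Z$ had positive measure, then $\gamma^\top B=0$ and $\gamma^\top S=0$ for some $S\in\mathcal S$. The constant pair $(S,B)$ would be uncontrollable, contrary to regularity. So $Z$ is null.

Parametrize trajectories on $[T,2T]$ by $z(T)$ and the $N$ input values on that interval. For fixed $t$ and fixed input values, the map $z(T)\mapsto z(t)$ is bi-Lipschitz. For a.e. $a$, the section $\{x:(x,a)\in Z\}$ is null. Hence, for each $t$, the parameters with $(z(t),u(t))\in Z$ form a null set. By Fubini's theorem, almost every parameter gives $\gamma^\top\dot z(t)\ne0$ for a.e. $t$. For such a parameter, the zero set of the Lipschitz function $\gamma^\top z$ is null as well.

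Choose a parameter that works for all $i$. Lemma 2, applied with $g$ in place of $F$, supplies an input on $[0,T]$ that reaches the chosen $z(T)$ from the origin. ∎

For a held input $u$ on $[0,2T]$, let $Y_u(\xi)=(Cx(t_k))_{k=N}^{2N}$, where $x$ solves (1) with $x(0)=\xi$.

**Lemma 4.** *For every $\eta\in(0,1)$ there are a held input $u^*$ on $[0,2T]$ and a constant $c_*$ such that*

$$\|\xi-\xi'\|\le c_*\|Y_{u^*}(\xi)-Y_{u^*}(\xi')\|_\infty+\eta(\|\xi\|+\|\xi'\|)\qquad\forall\,\xi,\xi'\in\mathbb R^n.\tag{5}$$

*Proof.* Otherwise (5) fails with $u^*=R_ju^\circ$ and $c_*=j$, at some pair $\xi_j,\xi_j'$, for every $j$. Let $x_j,x_j'$ be the corresponding solutions, and put

$$\Delta_j=\|\xi_j-\xi_j'\|>0,\qquad e_j=(x_j-x_j')/\Delta_j.$$

Then

$$\|\xi_j\|+\|\xi_j'\|<\Delta_j/\eta,\qquad \|Ce_j(t_k)\|<1/j\quad(N\le k\le2N).\tag{6}$$

By Lemma 1(ii), there are $S_j\in\mathcal M$ with

$$\dot e_j=S_je_j+\sum_id_{ij},\qquad d_{ij}=\frac{\psi_i(C_ix_j)-\psi_i(C_ix_j')}{\Delta_j}.$$

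Gronwall's inequality gives $e^{-2LT}\le\|e_j(t)\|\le e^{2LT}$, so $\dot e_j$ and $d_{ij}$ are uniformly bounded. It also gives $\|x_j\|_\infty+\|x_j'\|_\infty=O(\Delta_j+R_j)$.

We claim that, along a subsequence, $d_{ij}\rightharpoonup0$ on $[T,2T]$ for every $i$. After passing to a subsequence, one of two cases holds.

*Case 1: $\inf_j\Delta_j/R_j>0$.* Then $\Delta_j\to\infty$ and both trajectories are $O(\Delta_j)$. Sublinearity gives $d_{ij}\to0$ uniformly.

*Case 2: $\Delta_j/R_j\to0$.* By (4) and (6), both $z_j=x_j/R_j$ and $x_j'/R_j$ converge uniformly to the trajectory $z$ of Lemma 3. The differential equation shows that $\dot z_j\to\dot z$ uniformly too.

Suppose first that $D\psi_i$ vanishes at infinity. Whenever $C_iz(t)\ne0$, the segment from $C_ix_j(t)$ to $C_ix_j'(t)$ escapes to infinity. Thus $d_{ij}\to0$ a.e. on $[T,2T]$, and the claim follows by bounded convergence.

Suppose instead that $m_i=1$. Put $q_j=C_ix_j$, $q_j'=C_ix_j'$ and

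$$H_j(t)=\frac1{R_j\Delta_j}\int_{q_j'(t)}^{q_j(t)}\psi_i(s)\,ds.$$

The interval of integration has length $O(\Delta_j)$, and the integrand is uniformly $o(R_j)$. Hence $H_j\to0$ uniformly. Moreover,

$$\dot H_j=(C_i\dot z_j)\,d_{ij}+(C_i\dot e_j)\,\frac{\psi_i(q_j')}{R_j},$$

and the last term tends to zero uniformly. Every weak limit point $d$ of $d_{ij}$ therefore satisfies $\int_s^t(C_i\dot z)\,d=0$ for all $s<t$. The scalar $C_i\dot z$ is nonzero a.e. on $[T,2T]$, so $d=0$ there. This proves the claim.

Pass to a further subsequence along which $e_j(T)$ converges and $S_j\rightharpoonup S$. By Lemma 1(i), $e_j$ converges on $[T,2T]$ to a solution of $\dot e=Se$. This solution is nonzero, and (6) gives $Ce(t_k)=0$ for $N\le k\le2N$. This contradicts regularity. ∎

### 3.2 Recognizing Small States

The input $u^*$ is large, so it must not be applied near the equilibrium. The controller needs to recognize from the outputs that the state is small.

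Let $(A_d,B_d,C)$ be the sampled version of $(A_0,B,C)$. The two conditions of the main theorem are:

- **(C1)** $(A_d,B_d)$ is stabilizable and $(C,A_d)$ is detectable.
- **(C2)** There is no hidden oscillation at period $h$.

Let $\Phi(x,u)$ be the state reached from $x$ after time $h$ under the constant input $u$, with $w=0$. This map is globally Lipschitz, with constant $\Lambda=e^{Lh}$ in $x$. Near the origin,

$$\Phi(x,u)=A_dx+B_du+o(\|x\|+\|u\|).\tag{7}$$

Under (C1), fix $K_d$ and $L_d$ such that $A_d+B_dK_d$ and $A_d+L_dC$ are Schur stable.

**Lemma 5.** *The solutions of $\dot x=F(x)$ have the following properties.*

*(i) $\|x(0)\|\le c\,(1+\max_{0\le k\le N}\|Cx(t_k)\|)$.*

*(ii) Under (C1) and (C2), for each $r>0$ there are $N_1\ge N$ and $\theta>0$ such that $\max_{0\le k\le N_1}\|Cx(t_k)\|\le2\theta$ implies $\|x(t_{N_1})\|\le r$.*

*Proof.* If (i) fails, there are solutions with $\|x_j(0)\|\to\infty$ whose first $N+1$ output samples are $o(\|x_j(0)\|)$. By Lemma 1 and sublinearity, a subsequence of $x_j/\|x_j(0)\|$ converges to a nonzero solution of $\dot e=Se$ whose first $N+1$ output samples vanish. This contradicts regularity.

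If (ii) fails, shifting time gives, for all large $j$, solutions on $[-jh,0]$ with output samples bounded by $1/j$ and $\|x_j(0)\|>r$. By (i) and Gronwall's inequality they are uniformly bounded. A subsequence converges to a bounded solution $x$ on $(-\infty,0]$ with $x(0)\ne0$ and $Cx(t_k)=0$ for all $k\le0$.

Write $x_k=x(t_k)$. The solution through any limit point of $x_k$, as $k\to-\infty$, is bounded on $\mathbb R$ and has zero output at every sampling time. By (C2) that limit point is zero. Thus $x_k\to0$ as $k\to-\infty$.

Since $Cx_k=0$, equation (7) gives $x_{k+1}=(A_d+L_dC)x_k+o(\|x_k\|)$. Choose a norm in which $A_d+L_dC$ is a strict contraction. In this norm the size of $x_k$ is nonincreasing in $k$ for all sufficiently negative $k$, and it tends to zero as $k\to-\infty$. So $x_k=0$ for those $k$. Then $x\equiv0$, a contradiction. ∎

### 3.3 Output Feedback PETC Design

**Theorem 1.** *Let Assumption 1 hold and let $h$ be regular. The following are equivalent.*

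*(a) The period $h$ is admissible.*

*(b) There are a digital controller and $\sigma^*>0$ such that the loop (1)–(2) is exponentially ISS for every $\sigma\in[0,\sigma^*]$. The controller stores only a bounded counter and a bounded number of measurements.*

*(c) Conditions (C1) and (C2) hold.*

*If (C2) fails, no digital controller achieves even $\|x(t)\|\le\beta(\|x(0)\|,t)$ with $\beta\in\mathcal{KL}$ in the absence of disturbances and noise.*

*Proof.* Clearly (b) implies (a).

**(a) implies (c).** Suppose a controller achieves a $\mathcal{KL}$ bound when $w=0$ and $v=0$. The solution from the origin is then zero, so the controller responds to zero measurements with $Bu_k=0$.

If $x$ is a hidden oscillation, each shift $x(\cdot-t_j)$ is therefore a closed-loop solution. This gives $\|x(0)\|\le\beta(\|x\|_\infty,t_j)\to0$, so $x\equiv0$, a contradiction. This proves (C2) and the last assertion.

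Now assume (3), and fix an integer $J$ with $ce^{-\lambda t_J}\le1/2$. Start from $\epsilon\xi$ with $w=0$ and $v=0$. The state is $O(\epsilon)$, and integrating (1) over a sampling interval shows that $Bu_k=O(\epsilon)$. Divide by $\epsilon$ and let $\epsilon\to0$ along a subsequence. In the limit, $(A_d,B_d)$ is steered in $J$ steps from $\xi$ to a state of norm at most $\|\xi\|/2$. Since $\xi$ is arbitrary, this can be repeated, which excludes uncontrollable eigenvalues of modulus at least one.

Next let $\xi$ belong to the unobservable subspace of $(C,A_d)$. By (7), the free solution from $\epsilon\xi$ has $Cx(t_k)=o(\epsilon)$ for $k\le J$. With the noise $v_k=-Cx(t_k)$, it is a closed-loop solution. Dividing (3) by $\epsilon$ and taking the limit gives $\|A_d^J\xi\|\le\|\xi\|/2$. Hence $A_d$ is Schur stable on that invariant subspace, and (C1) holds.

**(c) implies (b).** Write the sampled loop as

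$$x_{k+1}=\Phi(x_k,\bar u_k)+d_k,\qquad y_k^c=Cx_k+\varepsilon_k,\tag{8}$$

where $x_k=x(t_k)$. The terms $d_k$ and $\varepsilon_k$ collect disturbances, noise and triggering errors.

*Step 1: the controller.* Consider the linear controller

$$\bar u_k=K_d\hat x_k,\qquad \hat x_{k+1}=A_d\hat x_k+B_d\bar u_k+L_d(C\hat x_k-y_k^c),\tag{9}$$

started from $\hat x=0$. By (7), the loop (8)–(9) has a Schur stable linearization. In a suitable norm it therefore contracts a small ball towards the origin, and the ball remains invariant under small perturbations. So there are $r_0,c_0>0$ and $\rho\in(0,1)$ such that

$$\|x_k\|\le c_0\rho^k\|x_0\|+c_0\nu\tag{10}$$

whenever $\|x_0\|\le r_0$ and all $d_j,\varepsilon_j$ are bounded in norm by $\nu\le r_0$.

Choose the remaining parameters in this order:

- Take $N_1$ and $\theta$ from Lemma 5(ii) with $r=r_0/2$.
- Take $N_2\ge1$ with $c_0\rho^{N_2}\Lambda^{N_1}\le1/4$.
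- Take $u^*$ and $c_*$ from Lemma 4 with $\eta=\Lambda^{-N_1-3N}/16$, and write $Y=Y_{u^*}$.

The last choice is possible because the duration of $u^*$ does not depend on $\eta$.

The controller works in cycles and erases its memory after each one. Count $k$ from the start of the current cycle. It first sets $\bar u_k=0$ for $0\le k<N_1$ and computes $m=\max_{0\le k\le N_1}\|y_k^c\|$. It then completes the cycle in one of two modes.

- **Local mode ($m\le\theta$).** Apply (9) for $N_2$ steps.
- **Probing mode ($m>\theta$).** Apply $u^*$ for $2N$ steps and record $\bar Y=(y_k^c)_{k=N_1+N}^{N_1+2N}$. Choose a minimizer $\hat\xi$ of $\|Y(\cdot)-\bar Y\|_\infty$, and compute the state to which $u^*$ takes $\hat\xi$. For $N$ more steps, apply an input from Lemma 2 that steers this state to zero.

A minimizer exists because $Y$ is continuous and (5), with $\xi'=0$, makes it proper. Let $\ell$ be the length of the cycle, so that $\ell\le\bar\ell:=N_1+\max\{N_2,3N\}$. Put

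$$\nu=\max_{k<\ell}\max\{\|d_k\|,\|\varepsilon_k\|\}.$$

*Step 2: a linear bound within a cycle.* We show that $\|\bar u_k\|\le c\max_{j\le k}\|y_j^c\|$. This is clear for the first $N_1$ steps and in the local mode. In the probing mode, (5) and the minimality of $\hat\xi$ give

$$(1-\eta)\|\hat\xi\|\le c_*\|Y(\hat\xi)-Y(0)\|_\infty\le2c_*\|\bar Y-Y(0)\|_\infty.$$

Thus the steering input is bounded by $c(1+\|\bar Y\|_\infty)$, while $u^*$ is fixed. Since $1<m/\theta$, the bound follows. Induction in (8) now gives

$$\max_{k\le\ell}\|x_k\|+\max_{k<\ell}\|\bar u_k\|\le c(\|x_0\|+\nu).\tag{11}$$

*Step 3: contraction over a cycle.* We prove that

$$\|x_\ell\|\le\tfrac14\|x_0\|+c\nu.\tag{12}$$

Let $x_k^0$ be the samples of the free solution from $x_0$. There is $c_1$ with $\|x_k-x_k^0\|\le c_1\nu$ for $k\le N_1$. In particular,

$$\|x_{N_1}\|\le\Lambda^{N_1}\|x_0\|+c_1\nu.\tag{13}$$

In the local mode, $\|Cx_k^0\|\le\theta+(1+c_1\|C\|)\nu$ for $k\le N_1$. Fix $\nu_0\in(0,r_0]$ with $(1+c_1\|C\|)\nu_0\le\theta$ and $c_1\nu_0\le r_0/2$.

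If $\nu\le\nu_0$, Lemma 5(ii) gives $\|x_{N_1}\|\le r_0$. Then (12) follows from (10), (13) and the choice of $N_2$. If $\nu>\nu_0$, Lemma 5(i) gives $\|x_0\|\le c(1+\nu)\le c(1+\nu_0^{-1})\nu$. Then (12) follows from (11).

In the probing mode, put $\xi=x_{N_1}$. We have $\|Y(\xi)-\bar Y\|_\infty\le c\nu$, and the same bound holds for the minimizer $\hat\xi$. By (5),

$$\|\xi-\hat\xi\|\le c\nu+\eta\,(2\|\xi\|+\|\xi-\hat\xi\|).$$

As $\eta\le1/2$, this gives $\|\xi-\hat\xi\|\le4\eta\|\xi\|+c\nu$. The last $3N$ commanded inputs take $\hat\xi$ exactly to zero in the unperturbed model. Therefore, by (13),

$$\|x_\ell\|\le\Lambda^{3N}\|\xi-\hat\xi\|+c\nu\le4\eta\Lambda^{N_1+3N}\|x_0\|+c\nu,$$

which is (12).

*Step 4: the triggers.* Whatever values were held before, (2) guarantees

$$\|y_k^c-y_k\|\le\sigma\|y_k\|,\qquad \|u_k-\bar u_k\|\le\sigma\|\bar u_k\|.$$

Let $\omega$ bound $\|w\|$ and $\|v_k\|$ during the cycle. For $\sigma\le1$, Gronwall's inequality and (11) give

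$$\nu\le c_2\omega+c_2\sigma(\|x_0\|+\nu)$$

for a constant $c_2$. If $c_2\sigma\le1/2$, then $\nu\le2c_2(\omega+\sigma\|x_0\|)$. By (11) and (12), there is consequently $\sigma^*>0$ such that, for $\sigma\le\sigma^*$,

$$\|x_\ell\|\le\tfrac12\|x_0\|+c\omega,\qquad \|x(t)\|+\|u(t)\|\le c(\|x_0\|+\omega)\ \text{ during the cycle}.$$

Each cycle lasts at most $\bar\ell h$. By causality, $w$ and $v$ may be set to zero after any given time $t$. Iterating over the cycles yields (3) with $\lambda=\ln2/(\bar\ell h)$. ∎

**Remark 1.** The input and the stored measurements also satisfy a bound of the form (3). Step 4 absorbs any further error in (8) that is at most a sufficiently small multiple of $\|x_k\|+\|\bar u_k\|$. The same controller therefore tolerates small sampling jitter and model errors of small linear growth.

**Remark 2.** Theorem 1 decides existence and gives no practical bounds on the overshoot or on $\sigma^*$. Its controller may be discontinuous, and it solves nonconvex finite-dimensional problems. Emulation designs such as [1] are simpler and have explicit thresholds at the periods they certify.

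## 4 The Set of Admissible Periods

### 4.1 Generic Plants

Let $\mathcal X$ be the separable Banach space of $C^1$ maps $\chi:\mathbb R^n\to\mathbb R^n$ such that $\chi$ and $D\chi$ vanish at the origin and at infinity, with the $C^1$ supremum norm. If $F$ satisfies Assumption 1, so does $F+\chi$, with the same $\mathcal S$ and $A_0$. The perturbation $\chi$ need not be small, so $F+\chi$ can have arbitrary dynamics on a bounded region away from the origin.

A set is *residual* if it contains a countable intersection of open dense sets. Residual subsets of $\mathcal X$ are dense.

**Theorem 2.** *Let $F$ be $C^1$ and satisfy Assumption 1, and let $C\ne0$. For every $\chi$ in a residual subset of $\mathcal X$, the plant with drift $F+\chi$ has hidden oscillations at only countably many periods.*

*If, in addition, $f(x)=Ax$, the triple $(A,B,C)$ is minimal, and $(A_0,B,C)$ is stabilizable and detectable, then statement (b) of Theorem 1 holds for these plants at all but countably many $h>0$.*

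*Proof.* Let $\varphi_t(x)$ denote the flow of $F+\chi$. It is $C^1$ in $(t,x,\chi)$.

*A surjectivity property.* Suppose $0=s_0<s_1<\dots<s_l$ and $t\mapsto\varphi_t(x)$ is injective on $[0,s_l)$. We show that the derivative of $(\varphi_{s_1}(x),\dots,\varphi_{s_l}(x))$ with respect to $\chi$ is onto. In the direction $\tilde\chi$, its $i$th component is

$$\int_0^{s_i}\Psi(s_i,t)\,\tilde\chi(\varphi_t(x))\,dt,$$

where $\Psi$ is the transition matrix of the variational equation.

Fix $\tau\in(s_{i-1},s_i)$. The point $\varphi_\tau(x)$ is nonzero and is visited only once during $[0,s_l]$. Let $\tilde\chi$ be a vector $a$ times a nonnegative bump at that point, normalized so that its integral along this orbit segment is one. As the support shrinks, the derivative tends to a vector whose first $i-1$ components vanish and whose $i$th component is $\Psi(s_i,\tau)a$. These vectors span $\mathbb R^{nl}$. The range is a finite-dimensional subspace, hence closed, so it is all of $\mathbb R^{nl}$.

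*Transversality.* The Sard–Smale theorem [19] states that a $C^1$ Fredholm map of index at most zero between separable Banach manifolds has a residual set of regular values.

Let $\Theta(\chi,\zeta)\in\mathbb R^b$ be $C^1$, with $\zeta$ in an open subset of $\mathbb R^a$ and $a\le b$. Call a zero of $\Theta$ *good* if $D_\chi\Theta$ is onto there. The good zeros form a $C^1$ manifold, and its projection to $\mathcal X$ is Fredholm of index $a-b$. At a regular value $\chi$, the derivative $D_\zeta\Theta$ is onto at each good zero. Thus, for residual $\chi$, there are no good zeros if $a<b$, and they are isolated, hence countable, if $a=b$.

Let $\gamma^\top$ be a nonzero row of $C$. Let $x$ range over the nonzero points of the hyperplane $\gamma^\top x=0$. Apply the preceding statement to four maps:

| Map | Unknowns | $(a,b)$ |
|---|---|---|
| $\Theta_1=F(x)+\chi(x)$ | $x$ | $(n-1,n)$ |
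| $\Theta_2=\varphi_P(x)-x$ | $x,P$ | $(n,n)$ |
| $\Theta_3=(\varphi_P(x)-x,\ \gamma^\top\varphi_s(x))$ | $x,P,s$ | $(n+1,n+1)$ |
| $\Theta_4=(\gamma^\top\varphi_{kh}(x))_{k=1}^n$ | $x,h$ | $(n,n)$ |

Take $\chi$ in all four residual sets. Consider a hidden oscillation at period $h$, with initial point $x$.

- If it is constant, $x$ is a good zero of $\Theta_1$. This is impossible.
- If it is aperiodic, its orbit is injective, so $(x,h)$ is a good zero of $\Theta_4$. This leaves countably many $h$.
- If it has least period $P>0$, write $h=jP+s$ with an integer $j\ge0$ and $0\le s<P$. For $s=0$ this gives a good zero of $\Theta_2$, and for $s>0$ a good zero of $\Theta_3$. Again only countably many $h$ occur.

This proves the first assertion. Under the additional hypotheses, regularity holds outside a discrete set by [3]. So does (C1), by the same result applied to the modes of $A_0$ with nonnegative real part. Theorem 1 gives the second assertion. ∎

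### 4.2 Tests for a Given Plant

Condition (C2) concerns only the uncontrolled plant, so the following tests contain no controller or observer gains.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) Suppose $F(x)=Ax+Ep(C_qx)$, where $p(0)=0$ and $M$ is an incremental multiplier for $p$. Put $G=(A\ \ E)$, $H=(I\ \ 0)$ and $Z=\operatorname{diag}\{C_q,I\}$. Suppose there are $P=P^\top$, $Q\succeq0$ and $\tau\ge0$ with*

$$H^\top PG+G^\top PH+G^\top C^\top QCG-\frac{\pi^2}{h^2}H^\top C^\top QCH+\tau Z^\top MZ\prec0.\tag{14}$$

*Then (C2) holds at every period in $(0,h]$.*

*(ii) Suppose a continuous function $V$ is nonincreasing along all free solutions and is constant along no nonconstant one. Suppose also that the origin is the only equilibrium in $\ker C$. Then (C2) holds at every period.*

*Proof.* Let $x$ be a free solution that is bounded on $\mathbb R$, with $y=Cx$ vanishing at all sampling times.

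(i) Inequality (14) remains true when $h$ decreases, so it suffices to treat $h$ itself. Evaluate its quadratic form at $(x,p(C_qx))$. For some $\epsilon>0$ this gives

$$\frac{d}{dt}x^\top Px+\dot y^\top Q\dot y-\frac{\pi^2}{h^2}y^\top Qy\le-\epsilon\|x\|^2.$$

By Wirtinger's inequality, the two terms containing $Q$ have a nonnegative total integral over each sampling interval. Hence

$$\epsilon\int_{-t_k}^{t_k}\|x\|^2\,dt\le x(-t_k)^\top Px(-t_k)-x(t_k)^\top Px(t_k).$$

The right side is bounded, so $x\in L^2(\mathbb R)$. Since $x$ is Lipschitz, it tends to zero at both ends. The right side then tends to zero, and $x\equiv0$.

(ii) By the invariance principle, all limit points of $x(t_k)$ as $k\to\pm\infty$ are equilibria. They lie in $\ker C$, so they are zero. The monotone function $V(x(t))$ thus has the same limit at both ends and is constant. It follows that $x$ is constant, and hence zero. ∎

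### 4.3 Special Case: Asymptotically Linear Plants

When $f$ is linear, regularity is necessary for admissibility except as far as stable modes are concerned.

**Corollary 1.** *Let Assumption 1 hold with $f(x)=Ax$. If $h$ is admissible, the sampled version of $(A,B,C)$ is stabilizable and detectable. If $A$ has no eigenvalue with negative real part, then an arbitrary $h>0$ is admissible if and only if this condition, (C1) and (C2) all hold.*

*Proof.* The proof that (a) implies (c) did not use regularity. Repeating its scaling argument with $\epsilon\to\infty$ replaces $A_0$ by $A$, which gives the first assertion. If no eigenvalue of $e^{Ah}$ lies in the open unit disk, stabilizability and detectability imply minimality. Then $h$ is regular for $\mathcal S=\{A\}$, and Theorem 1 applies. ∎

**Remark 3.** Stable modes cannot simply be ignored. Take $n=1$, $B=0$, $C=1$ and $F(x)=-x+\psi(x)$, where $\psi$ is a smooth bump supported away from zero with $\psi(1)=1$. The linear part is stable and (C1)–(C2) hold. Yet the equilibrium $x=1$ makes every period inadmissible.

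## 5 Examples

**Example 1.** Consider the single-link arm

$$\ddot q=-a\sin q-b\dot q+u+w,\qquad y_k=q(t_k)+v_k,\qquad q\in\mathbb R.$$

Assign the sine to $\psi$. The remaining linear part is minimal and has real eigenvalues, so every period is regular.

*The case $a=1$, $b=0$.* This is Example 2 of [1]. Take $p=\sin$, $M=\operatorname{diag}\{1,-1\}$, $\tau=1$ and $x^\top Px=-2q\dot q$. The quadratic form in (14) becomes

$$(Q-2)\dot q^2-(q-p)^2+(2-Q\pi^2/h^2)q^2.$$

It is negative definite when $2h^2/\pi^2<Q<2$. So (C2) holds for every $h<\pi$. Condition (C1) holds there too, since $A_0$ has eigenvalues $\pm\mathrm i$.

At $h=\pi$ we have $A_d=-I$, and (C1) fails. As the amplitude of a free swing increases from $0$ to $\pi$, its half-period takes every value in $(\pi,\infty)$. Each $h>\pi$ therefore has a hidden oscillation.

**The admissible periods are exactly $0<h<\pi$.** The linearization rules out only multiples of $\pi$, so the remaining failures are nonlinear effects. They also show that the genericity in Theorem 2 cannot be dropped.

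*The case $a=1$, $b>0$.* The matrix $A_0$ is Hurwitz, and the mechanical energy satisfies Theorem 3(ii). Every period is admissible.

*The case $a=-1$, $b=0$.* The target is now the upright position. The linearization is minimal with real eigenvalues, so (C1) holds. A nonzero free solution with $q(0)=0$ satisfies $\dot q^2=\dot q(0)^2+2(1-\cos q)>0$ and never returns to $q=0$. Every period is again admissible.

For $h>\pi$, however, rest at $q=\pi$ and a swing about that position with half-period $h$ produce identical samples. In this case the plant is globally stabilizable by PETC although no observer converges along all of its trajectories.

**Example 2.** Consider a chain of any number of pendula, actuated and measured at one end:

$$\ddot q=-Kq-b\dot q-a\sin q+e_1u+w,\qquad y_k=q_1(t_k)+v_k.$$

Here $K$ is symmetric and tridiagonal with nonzero entries next to the diagonal, $b>0$, and $a$ is arbitrary. The sine acts componentwise, and $e_1$ is the first coordinate vector.

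Every eigenvector of $K$ has a nonzero first entry. Hence the linear part and the linearization, whose stiffness matrix is $K+aI$, are both minimal. At an equilibrium with $q_1=0$, the equations successively give $q_2=q_3=\dots=0$. The energy

$$V=\tfrac12\|\dot q\|^2+\tfrac12q^\top Kq-a\sum_i\cos q_i$$

satisfies $\dot V=-b\|\dot q\|^2$ along free solutions. Theorems 1 and 3(ii) give an exponentially ISS PETC design at every period outside a discrete set.

## 6 Conclusion

For plants satisfying Assumption 1, a regular sampling period permits global exponential input-to-state stabilization exactly when the sampled linearization is stabilizable and detectable and there is no hidden oscillation. Relative event triggers with small thresholds lose none of these periods. Under the hypotheses of Theorem 2, a generic plant has only countably many inadmissible periods. Superlinear nonlinearities, sublinear terms outside (A2), and quantitative bounds on thresholds and overshoot are not treated here.

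## References

[1] X. Xu, A. M. Tahir, and B. Açıkmeşe, "Periodic event-triggered control for incrementally quadratic nonlinear systems," arXiv:1810.12942.

[2] W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, "Periodic event-triggered control for linear systems," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[3] R. E. Kalman, Y. C. Ho, and K. S. Narendra, "Controllability of linear dynamical systems," *Contributions to Differential Equations*, vol. 1, 1963.

[4] D. Nešić, A. R. Teel, and D. Carnevale, "Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[5] W. Wang, R. Postoyan, D. Nešić, and W. P. M. H. Heemels, "Periodic event-triggered control for nonlinear networked control systems," *IEEE Trans. Automatic Control*, vol. 65, 2020.

[6] R. Katz and A. Mironchenko, "Sampled-data and event-triggered control of globally Lipschitz infinite-dimensional systems," arXiv:2503.23884.

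[7] B. Açıkmeşe and M. Corless, "Observers for systems with nonlinearities satisfying incremental quadratic constraints," *Automatica*, vol. 47, 2011.

[8] I. Karafyllis and C. Kravaris, "Robust global stabilizability by means of sampled-data control with positive sampling rate," arXiv:0711.3072.

[9] I. Karafyllis and M. Krstic, "Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold," arXiv:1012.2316.

[10] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

[11] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Automatic Control*, vol. 21, 1976.

[12] E. D. Sontag, "Conditions for abstract nonlinear regulation," *Information and Control*, vol. 51, 1981.

[13] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Mathematics of Control, Signals, and Systems*, vol. 7, 1994.

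[14] C. Prieur and A. R. Teel, "Uniting local and global output feedback controllers," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[15] D. L. Lukes, "Global controllability of nonlinear systems," *SIAM J. Control*, vol. 10, 1972.

[16] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control and Optimization*, vol. 19, 1981.

[17] F. Takens, "Detecting strange attractors in turbulence," in *Dynamical Systems and Turbulence*, Lecture Notes in Mathematics 898, Springer, 1981.

[18] E. I. Jury, "Hidden oscillations in sampled-data control systems," *Trans. AIEE, Part II*, vol. 75, 1957.

[19] S. Smale, "An infinite dimensional version of Sard's theorem," *American J. Mathematics*, vol. 87, 1965.
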